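\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\Dia}{\Diamond}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\refines}{\leftleftarrows}
\newcommand{\simulates}{\rightrightarrows}
\newcommand{\rbox}{[{\refines}]}
\newcommand{\sbx}{[{\simulates}]}
\newcommand{\rdia}{\langle{\refines}\rangle}
\newcommand{\sdia}{\langle{\simulates}\rangle}
\newcommand{\qbox}{[{\ast}]}
\newcommand{\qdia}{\langle{\ast}\rangle}
\newcommand{\ori}{[\circ]}
\newcommand{\ax}[1]{\textbf{#1}}
\newcommand{\SQcons}{\ensuremath{\mathbf{SQ4}_{\mathsf{cons}}}}

\title{A Short Completeness Proof for\\ Simulation, Refinement, and Mutual Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}

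\begin{document}
\maketitle

\begin{abstract}
Refinement and simulation quantifiers describe how agents gain and lose information, and the origin modality describes what holds when they have no factual information at all. Van Ditmarsch, French, Galimullin and Kuijer axiomatized four extensions of multi-agent modal logic with these operators. We give one short proof that all four systems are sound and complete, over Kripke models with arbitrary accessibility relations and domains of arbitrary size. The origin modality is removed by a direct translation into propositional logic, which needs no normal form and no S5 reasoning. The quantifiers are removed by describing a model and its successors, which needs no rewriting of covers and no consistency test. The only result we import is the soundness and completeness of basic modal logic, with its finite model property. The proof also shows that three axioms and one rule for the origin modality are redundant.
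\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{refinement modal logic} \cite{future,rml}, the formula $\rdia\phi$ says that the agents can become better informed in such a way that $\phi$ holds. In \emph{simulation modal logic}, $\sdia\phi$ says the same about becoming less informed; a quantifier combining the two directions was axiomatized in \cite{ccrml}. Van Ditmarsch, French, Galimullin and Kuijer \cite{source} add the \emph{origin modality} $\ori$, which moves the evaluation to a model where every agent considers every valuation possible. Their main result \cite[Props.~5--12]{source} is the soundness and completeness of four systems: \ax{RML}, \ax{SML} and \ax{OML} for the three operators separately, and \ax{ROSML} for their combination.

Their completeness proofs go by reduction to basic modal logic. Under a quantifier, a formula is put into disjunctive normal form and its boxes and diamonds are merged into covers. For \ax{SML} the members of these covers must also be consistent. Under the origin modality the work is heavier. There is an induction on modal depth, with another normal form at each step, and within each step a recursion over the agents that uses S5 laws to move out the modalities of one agent at a time. To our knowledge these are the only existing proofs for \ax{OML} and \ax{ROSML}.

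We keep the strategy of reduction and replace both reductions. For the origin modality we aim at a stronger conclusion, which is easier to prove: $\ori\phi$ is equivalent to a \emph{propositional} formula. Given such an equivalent for $\ori\psi$, the formula $\ori\Box_a\psi$ is provable if that equivalent is a tautology, and refutable if it is not. So a plain induction on formulas suffices, and the S5 axioms and the axiom for exchanging agents are never used. For the quantifiers we take the covers from the models of the formula. Their members are then consistent because they are true somewhere. One induction now serves all four systems. On the side of soundness, the three cover axioms are read off from a single proposition.

The ingredients have precedents. That a necessity statement collapses to a truth value when all valuations are possible is the idea of Carnap's modal logic \cite{carnap}; see \cite{thomason,hendry} for its treatment as an extension of S5. Our descriptions of models are a one-step version of the normal forms of Fine \cite{fine}, which Moss \cite{moss} also uses to prove completeness. Joining models under a new root is the usual way to validate cover axioms \cite{rml,source}. Our contribution is the proof assembled from these ideas, and the redundancies that it reveals.

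One convention needs care. Domains are declared countable in \cite{source}, but the mutual factual ignorance model, which is treated there as a model, is uncountable when there are infinitely many atoms. We put no bound on domains. In Section~\ref{sec:conclusion} we show that the proof also applies under the countable convention, except for \ax{ROSML} with infinitely many atoms, where that convention would make the system unsound.

\section{Syntax and Semantics}

\paragraph{Languages}
Fix a non-empty countable set $P$ of atoms and a non-empty finite set $A$ of agents. With $p\in P$ and $a\in A$, the language $\lang$ is given by
\[ \phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid \Box_a\phi \mid \rbox\phi \mid \sbx\phi \mid \ori\phi. \]
We write $\lang_0$ for its propositional fragment and $\lang^\Box$ for its basic modal fragment. Adding just one of the last three operators to $\lang^\Box$ gives $\lang^{\Box\refines}$, $\lang^{\Box\simulates}$ and $\lang^{\Box\circ}$. Throughout, $\ast$ stands for either $\refines$ or $\simulates$. The other connectives are the usual abbreviations, $\Dia_a\phi$ is $\neg\Box_a\neg\phi$, and $\qdia\phi$ is $\neg\qbox\neg\phi$. For a finite set $\Phi$ of formulas, the \emph{cover} $\nabla_a\Phi$ is $\bigwedge_{\phi\in\Phi}\Dia_a\phi\wedge\Box_a\bigvee_{\phi\in\Phi}\phi$. Conjunctions and disjunctions over sets are taken in a fixed order, the empty ones being $\top$ and $\bot$. The \emph{depth} $d(\phi)$ of $\phi\in\lang^\Box$ is the maximal nesting of boxes in $\phi$.

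\paragraph{Structures}
A \emph{model} $M=(S,R,V)$ has a non-empty set $S$ of states, a relation $R_a\subseteq S\times S$ for each agent, and a valuation $V:S\to\mathcal P(P)$. We use $x,y,z,u,v$ for \emph{pointed models} $M_s$, where $s\in S$. If $x=M_s$, then $V(x)=V(s)$ and $R_a(x)=\{M_t\mid (s,t)\in R_a\}$. The \emph{mutual factual ignorance model} $M^\circ$ has the subsets of $P$ as states, each being its own valuation, and all its relations are total.

For a relation $Z$ between the states of $M$ and $M'$, consider the following conditions on all $(s,s')\in Z$ and $a\in A$.
\begin{description}
\item[atoms] $V(s)=V'(s')$.
\item[forth] Each $a$-successor of $s$ is $Z$-related to some $a$-successor of $s'$.
\item[back] For each $a$-successor $t'$ of $s'$, some $a$-successor of $s$ is $Z$-related to $t'$.
\end{description}
A \emph{simulation} satisfies \ax{atoms} and \ax{forth}, a \emph{refinement} satisfies \ax{atoms} and \ax{back}, and a \emph{bisimulation} satisfies all three. If some simulation contains $(s,s')$, we write $M_s\simulates M'_{s'}$ and call $M'_{s'}$ a simulation of $M_s$. The notation $M_s\refines M'_{s'}$ is used likewise for refinements. Both relations are reflexive and transitive, by taking identities and compositions.

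\paragraph{Semantics}
The Boolean clauses are standard, and
\[\begin{array}{lcl}
x\models p & \text{iff} & p\in V(x),\\
x\models\Box_a\phi & \text{iff} & y\models\phi \text{ for all } y\in R_a(x),\\
x\models\qbox\phi & \text{iff} & y\models\phi \text{ for all } y \text{ with } x\ast y,\\
x\models\ori\phi & \text{iff} & M^\circ_{V(x)}\models\phi.
\end{array}\]
A formula is \emph{valid} if it holds in all pointed models, and \emph{satisfiable} if it holds in some.

\section{Simulation, Refinement, and Mutual Factual Ignorance}

This section has the semantic facts needed for soundness. The first is familiar.

\begin{proposition}\label{prop:bisim}
Bisimilar pointed models satisfy the same formulas of $\lang$.
\end{proposition}
\begin{proof}
By induction on formulas, with the usual cases for $\lang^\Box$. Bisimilar pointed models are refinements and simulations of each other, so by transitivity they have the same refinements and the same simulations. This settles $\qbox\phi$. They also have the same valuation, which settles $\ori\phi$.
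\end{proof}

\paragraph{Refinement and Simulation}
In \cite[Props.~5 and 7]{source} there is a model construction for each quantifier. The two differ only in which models are placed under the new root, so we postpone that choice. For sets $X,Y$ of pointed models, write
\[\begin{array}{ll}
X\simulates Y & \text{if for every } u\in X \text{ there is } v\in Y \text{ with } u\simulates v,\\
X\refines Y & \text{if for every } v\in Y \text{ there is } u\in X \text{ with } u\refines v.
\end{array}\]
Say that $\Phi$ \emph{covers} $Y$ if each member of $\Phi$ holds in some member of $Y$, and each member of $Y$ satisfies some member of $\Phi$. Thus $y\models\nabla_a\Phi$ iff $\Phi$ covers $R_a(y)$.

\begin{proposition}\label{prop:root}
We have $x\models\qdia\bigwedge_{a\in A}\nabla_a\Phi_a$ iff for each $a\in A$ there is a set $Y_a$ of pointed models such that $\Phi_a$ covers $Y_a$ and $R_a(x)\ast Y_a$.
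\end{proposition}
\begin{proof}
If $x\ast y$ and $y\models\bigwedge_a\nabla_a\Phi_a$, take $Y_a=R_a(y)$.

Conversely, let $x=M_s$ and let the $Y_a$ be given. Form a model $N$ from disjoint copies of the $v\in Y_a$, one for each pair $(a,v)$. Add a root $r$ with valuation $V(x)$, and an $a$-arrow from $r$ to the point of each copy $(a,v)$. The point of each copy is bisimilar to its original. Hence $\Phi_a$ covers $R_a(N_r)$, by Proposition~\ref{prop:bisim}, and $R_a(x)\ast R_a(N_r)$, by transitivity. It remains to show $M_s\ast N_r$. Put
\[ Z=\{(t,t')\mid M_t\ast N_{t'}\}\cup\{(s,r)\}. \]
The first set is the union of all simulations (respectively, refinements) between $M$ and $N$, so its pairs meet the required conditions. The pair $(s,r)$ meets \ax{atoms} by construction, and meets \ax{forth} (respectively, \ax{back}) because $R_a(x)\ast R_a(N_r)$ for all $a$.
\end{proof}

\paragraph{Mutual Factual Ignorance}
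The origin modality and the refinement quantifier together express satisfiability. This observation is from \cite[Props.~3 and 8]{source}, and we include its proof.

\begin{proposition}\label{prop:sat}
We have $x\models\ori\Dia_a\rdia\phi$ iff $\phi$ is satisfiable.
\end{proposition}
\begin{proof}
From left to right this is immediate. Let $M_t\models\phi$, where $M=(S,R,V)$. As the relations of $M^\circ$ are total, $\{(V(s),s)\mid s\in S\}$ is a refinement between $M^\circ$ and $M$. So $\rdia\phi$ holds at the state $V(t)$ of $M^\circ$, which is an $a$-successor of the state $V(x)$.
\end{proof}

\section{Axiomatizations}

We recall the systems of \cite{source}, and then treat all four at once.

\subsection{Proof Systems}

\paragraph{Modal Logic}
The system \ax{ML} consists of all instances of propositional tautologies, the axiom $\Box_a(\phi\imp\psi)\imp(\Box_a\phi\imp\Box_a\psi)$, modus ponens, necessitation for each $\Box_a$, and the rule
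\[ \ax{RE}\qquad \text{from } \chi\eq\psi \text{ infer } \phi[\chi/p]\eq\phi[\psi/p]. \]
We use the following textbook fact \cite[Chs.~2 and 4]{bdv}: a formula of $\lang^\Box$ is a theorem of \ax{ML} iff it is valid iff it holds in all finite pointed models. In particular, a formula of $\lang^\Box$ is consistent iff it is satisfiable.

\paragraph{Refinement and Simulation Modal Logic}
Both quantifiers have the following axioms, where $\phi_0\in\lang_0$. They are called \ax{RQ1}--\ax{RQ3} and \ax{SQ1}--\ax{SQ3} in \cite{source}.
\[\begin{array}{ll}
\ax{Q1} & \qdia\phi_0\eq\phi_0\\
\ax{Q2} & \qdia(\phi\vee\psi)\eq(\qdia\phi\vee\qdia\psi)\\
\ax{Q3} & \qdia(\phi_0\wedge\phi)\eq(\phi_0\wedge\qdia\phi)
\end{array}\]
There are three \emph{cover axioms}. In the second, all members of all $\Phi_a$ must be consistent formulas of $\lang^\Box$.
\[\renewcommand{\arraystretch}{1.25}\begin{array}{ll}
\ax{RQ4} & \rdia\bigwedge_{a\in A}\nabla_a\Phi_a\eq\bigwedge_{a\in A}\bigwedge_{\phi\in\Phi_a}\Dia_a\rdia\phi\\
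\SQcons & \sdia\bigwedge_{a\in A}\nabla_a\Phi_a\eq\bigwedge_{a\in A}\Box_a\bigvee_{\phi\in\Phi_a}\sdia\phi\\
\ax{SQ4} & \sdia\bigwedge_{a\in A}\nabla_a\Phi_a\eq\bigwedge_{a\in A}\big(\Box_a\bigvee_{\phi\in\Phi_a}\sdia\phi\wedge\ori\bigwedge_{\phi\in\Phi_a}\Dia_a\rdia\phi\big)
\end{array}\]

\paragraph{Origin Modal Logic}
The set \ax{ORI} is as follows. Here $\phi_0\in\lang_0$, and $\pi$ is $\bigwedge_{p\in Q_1}p\wedge\bigwedge_{p\in Q_2}\neg p$ for disjoint finite sets $Q_1,Q_2\subseteq P$.
\[\begin{array}{ll@{\qquad}ll}
\ax{O1} & \ori\phi_0\eq\phi_0 & \ax{OT} & \ori(\Box_a\phi\imp\phi)\\
\ax{ODual} & \ori\neg\phi\eq\neg\ori\phi & \ax{O5} & \ori(\Dia_a\phi\imp\Box_a\Dia_a\phi)\\
\ax{ODisj} & \ori(\phi\vee\psi)\eq(\ori\phi\vee\ori\psi) & \ax{OExch} & \ori(\Box_a\phi\imp\Box_b\phi)\\
\ax{OFull} & \ori\Dia_a\pi & \ax{OMP} & \text{from } \ori(\phi\imp\psi),\ \ori\phi \text{ infer } \ori\psi\\
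\ax{ON} & \text{from } \ori\phi \text{ infer } \ori\Box_a\phi
\end{array}\]

Each of the four systems applies \ax{ML} to its own language, with these additions.
\begin{center}
\begin{tabular}{lll}
system & language & additions to \ax{ML}\\ \hline
\ax{RML} & $\lang^{\Box\refines}$ & \ax{Q1}--\ax{Q3} for $\refines$, and \ax{RQ4}\\
\ax{SML} & $\lang^{\Box\simulates}$ & \ax{Q1}--\ax{Q3} for $\simulates$, and \SQcons\\
\ax{OML} & $\lang^{\Box\circ}$ & \ax{ORI}\\
\ax{ROSML} & $\lang$ & \ax{Q1}--\ax{Q3} for both quantifiers, \ax{RQ4}, \ax{SQ4}, and \ax{ORI}
\end{tabular}
\end{center}

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
The systems \ax{RML}, \ax{SML}, \ax{OML} and \ax{ROSML} are sound.
\end{proposition}
\begin{proof}
The axioms and rules of \ax{ML} are sound as usual. For \ax{RE}, note that each semantic clause depends only on which pointed models satisfy the immediate subformulas. Axioms \ax{Q1}--\ax{Q3} hold because $\qdia$ is the diamond of a reflexive relation that preserves valuations.

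The modality $\ori$ moves to a single state with the same valuation, which gives \ax{O1}, \ax{ODual}, \ax{ODisj} and \ax{OMP}. All relations of $M^\circ$ are total and all valuations occur in it, which gives \ax{OT}, \ax{O5}, \ax{OExch} and \ax{OFull}. Validity of $\ori\phi$ means that $\phi$ holds throughout $M^\circ$, which gives \ax{ON}.

For the cover axioms, we determine when the set $Y_a$ of Proposition~\ref{prop:root} exists. For $\refines$, it exists iff
\begin{itemize}
\item[(i)] each $\phi\in\Phi_a$ holds in a refinement of some member of $R_a(x)$.
\end{itemize}
For $\simulates$, it exists iff
\begin{itemize}
\item[(ii)] each member of $R_a(x)$ has a simulation satisfying some $\phi\in\Phi_a$, and
\item[(iii)] each $\phi\in\Phi_a$ holds in some pointed model.
\end{itemize}
In both cases the conditions are necessary by definition. They are sufficient because we can let $Y_a$ consist of one witness for each instance of (i), or of one witness for each instance of (ii) and of (iii), respectively. Now (i) says $x\models\bigwedge_{\phi\in\Phi_a}\Dia_a\rdia\phi$, which gives \ax{RQ4}. Condition (ii) says $x\models\Box_a\bigvee_{\phi\in\Phi_a}\sdia\phi$. Condition (iii) is guaranteed by the proviso of \SQcons, and by Proposition~\ref{prop:sat} it is expressed by the conjunct with $\ori$ in \ax{SQ4}.
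\end{proof}

\subsection{Completeness}

Fix one of the four systems. We write $\vdash$ for derivability in it \emph{without} \ax{OT}, \ax{O5}, \ax{OExch} and \ax{OMP}. We begin with the origin modality.

\begin{proposition}\label{prop:origin}
In \ax{OML} and \ax{ROSML}, for every $\phi\in\lang^\Box$ there is $\phi^\circ\in\lang_0$ with $\vdash\ori\phi\eq\phi^\circ$.
\end{proposition}
\begin{proof}
By \ax{ODual}, \ax{ODisj} and \ax{RE}, the modality $\ori$ provably commutes with all Boolean connectives. Also, $\vdash\theta$ implies $\vdash\ori\theta$: apply \ax{RE} to $\theta\eq\top$, and use \ax{O1}.

We use induction on $\phi$. Atoms are handled by \ax{O1}, and Boolean cases by commutation. Let $\phi=\Box_a\psi$.

If $\psi^\circ$ is a tautology, then $\vdash\ori\psi$, so $\vdash\ori\Box_a\psi$ by \ax{ON}. Take $\phi^\circ=\top$.

Otherwise, a falsifying row of the truth table of $\psi^\circ$ gives a conjunction $\pi$, as in \ax{OFull}, such that $\pi\imp\neg\psi^\circ$ is a tautology. Then we derive:
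\[\begin{array}{lll}
1. & \ori(\pi\imp\neg\psi) & \text{commutation, \ax{O1}, induction hypothesis}\\
2. & \ori\Box_a(\pi\imp\neg\psi) & \text{1, \ax{ON}}\\
3. & \ori\Dia_a\pi & \ax{OFull}\\
4. & \ori\big((\Box_a(\pi\imp\neg\psi)\wedge\Dia_a\pi)\imp\neg\Box_a\psi\big) & \text{a theorem of \ax{ML} under } \ori\\
5. & \neg\ori\Box_a\psi & \text{2, 3, 4, commutation.}
\end{array}\]
Take $\phi^\circ=\bot$.
\end{proof}

Next we bring a formula into a shape to which the cover axioms apply.

\begin{proposition}\label{prop:cover}
Every $\phi\in\lang^\Box$ with $d(\phi)>0$ is equivalent in \ax{ML} to a finite, possibly empty, disjunction of formulas $\phi_0\wedge\bigwedge_{a\in A}\nabla_a\Phi_a$, where $\phi_0\in\lang_0$ and the members of each $\Phi_a$ are consistent $\lang^\Box$ formulas of depth less than $d(\phi)$.
\end{proposition}
\begin{proof}
For a finite set $\Gamma$ of formulas, let $\Gamma^y$ be the conjunction of the members of $\Gamma$ that are true in $y$ and the negations of the others. So $\Gamma^y$ holds exactly in the pointed models that agree with $y$ on $\Gamma$. Let $Q$ be the set of atoms of $\phi$, let $\Gamma$ be the set of its subformulas of depth less than $d(\phi)$, and put
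\[ \delta_x \;=\; Q^x\wedge\bigwedge_{a\in A}\nabla_a\{\Gamma^y\mid y\in R_a(x)\}. \]
As $x$ ranges over all pointed models, only finitely many formulas $\delta_x$ arise. They have the required shape, since $\Gamma^y$ is true in $y$.

Clearly $x\models\delta_x$. If $z\models\delta_x$, then $z$ agrees with $x$ on $Q$, and for each $a$ the same truth assignments to $\Gamma$ occur in $R_a(z)$ as in $R_a(x)$. So $z$ agrees with $x$ on every subformula $\Box_a\psi$ of $\phi$, because $\psi\in\Gamma$, and therefore on $\phi$. Hence $\phi\eq\bigvee\{\delta_x\mid x\models\phi\}$ is valid, and so it is a theorem of \ax{ML}.
\end{proof}

\begin{theorem}\label{thm:main}
Over the class of all models, \ax{RML}, \ax{SML}, \ax{OML} and \ax{ROSML} are sound and complete for $\lang^{\Box\refines}$, $\lang^{\Box\simulates}$, $\lang^{\Box\circ}$ and $\lang$, respectively. In each system, every formula is provably equivalent to a formula of $\lang^\Box$. All this remains true without \ax{OT}, \ax{O5}, \ax{OExch} and \ax{OMP}.
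\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. Call $\phi$ \emph{reducible} if $\vdash\phi\eq\psi$ for some $\psi\in\lang^\Box$. By \ax{RE}, the reducible formulas are closed under the Boolean connectives and each $\Box_a$. By \ax{RE} and Proposition~\ref{prop:origin}, they are also closed under $\ori$, if the system has it.

We show that $\qdia\phi$ is reducible for every $\phi\in\lang^\Box$, by induction on $d(\phi)$, simultaneously for the quantifiers of the system. For $d(\phi)=0$ this is \ax{Q1}. Otherwise, Proposition~\ref{prop:cover}, \ax{RE} and \ax{Q1}--\ax{Q3} make $\qdia\phi$ provably equivalent to a disjunction of formulas
\[ \phi_0\wedge\qdia\bigwedge_{a\in A}\nabla_a\Phi_a, \]
in which the members of the $\Phi_a$ are consistent $\lang^\Box$ formulas of depth less than $d(\phi)$. So the system's cover axiom for $\qdia$ applies. Its right-hand side is built from formulas $\rdia\psi$ or $\sdia\psi$, with $\psi\in\bigcup_a\Phi_a$, using only the operators of the previous paragraph. By the induction hypothesis it is reducible, and so is $\qdia\phi$.

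By \ax{RE} we have $\vdash\qbox\phi\eq\neg\qdia\neg\phi$, and we may replace a reducible $\phi$ here by its equivalent in $\lang^\Box$. So the reducible formulas are closed under $\qbox$ as well, and hence every formula is reducible.

Finally, let $\phi$ be valid, and let $\vdash\phi\eq\psi$ with $\psi\in\lang^\Box$. By soundness $\psi$ is valid, so it is a theorem of \ax{ML}. Hence $\vdash\phi$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have proved the four soundness and completeness results of \cite{source} with one model construction and one elimination argument. The largest saving is in Proposition~\ref{prop:origin}, where a case distinction on a truth table replaces the normal forms, the S5 reasoning and the recursion over agents. It follows from Theorem~\ref{thm:main} that \ax{OT}, \ax{O5} and \ax{OExch} are derivable from the rest of \ax{OML}. The rule \ax{OMP} is derivable because $\ori$ commutes with implication.

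For the quantifiers, Proposition~\ref{prop:cover} replaces the full disjunctive normal form theorem that is invoked in \cite{rml}. It also avoids the special cases that arise when covers are obtained by rewriting. A box without accompanying diamonds needs two covers, as $\Box_a\theta$ is $\nabla_a\emptyset\vee\nabla_a\{\theta\}$. An agent who does not occur in the formula still needs a cover. A cover with an inconsistent member has to be discarded before \SQcons{} is used; for covariant-contravariant refinement this is done by a separate axiom \cite[Table~1]{ccmu}. The formulas $\delta_x$ need no adjustment in any of these cases.

We end with the size of domains. Suppose that validity and the quantifiers range over countable models only. For \ax{RML} and \ax{SML} the proof is unchanged. Indeed, the sets $Y_a$ chosen in Proposition~\ref{prop:sound} are then countable, so Proposition~\ref{prop:root} produces a countable model, and \ax{ML} is complete for finite models. The same goes for \ax{ROSML} when $P$ is finite, since $M^\circ$ is then finite. For \ax{OML} there are no quantifiers, so truth is unaffected, and by Theorem~\ref{thm:main} and the finite model property so is validity. This leaves \ax{ROSML} with infinite $P$. There $\ori\sdia\top$ is derivable by \ax{Q1}, \ax{RE} and \ax{O1}. But a simulation of a state of $M^\circ$ has a successor for each of the uncountably many valuations, so under the countable convention this formula would be false everywhere. In that case uncountable models must be admitted, as we have done.

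\begin{thebibliography}{99}

\bibitem{bdv} P.~Blackburn, M.~de Rijke \& Y.~Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{rml} L.~Bozzelli, H.~van Ditmarsch, T.~French, J.~Hales \& S.~Pinchinat (2014): \emph{Refinement modal logic}. Information and Computation 239, pp.~303--339. arXiv:1202.3538.

\bibitem{carnap} R.~Carnap (1946): \emph{Modalities and quantification}. Journal of Symbolic Logic 11(2), pp.~33--64.

\bibitem{source} H.~van Ditmarsch, T.~French, R.~Galimullin \& L.B.~Kuijer (2025): \emph{Modal logic for simulation, refinement, and mutual ignorance}. In: Proceedings of TARK 2025, EPTCS. arXiv:2511.22390.

\bibitem{future} H.~van Ditmarsch, T.~French \& S.~Pinchinat (2010): \emph{Future event logic -- axioms and complexity}. In: Advances in Modal Logic 8, pp.~77--99.

\bibitem{fine} K.~Fine (1975): \emph{Normal forms in modal logic}. Notre Dame Journal of Formal Logic 16(2), pp.~229--237.

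\bibitem{hendry} H.E.~Hendry \& M.L.~Pokriefka (1985): \emph{Carnapian extensions of S5}. Journal of Philosophical Logic 14(2), pp.~111--128.

\bibitem{moss} L.S.~Moss (2007): \emph{Finite models constructed from canonical formulas}. Journal of Philosophical Logic 36(6), pp.~605--640.

\bibitem{thomason} S.K.~Thomason (1973): \emph{A new representation of S5}. Notre Dame Journal of Formal Logic 14(2), pp.~281--284.

\bibitem{ccmu} H.~Xing (2022): \emph{Covariant-contravariant refinement modal $\mu$-calculus}. arXiv:2208.02989.

\bibitem{ccrml} H.~Xing, Z.~Zhu \& J.~Zhang (2019): \emph{Covariant-contravariant refinement modal logic}. Journal of Applied Logics 6(1), pp.~1--30.

\end{thebibliography}
\end{document}
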